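# Approximation Schemes for Replenishment and Slot Allocation in Industrial Vending Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sindermann, Gel and Erkip showed that an industrial vending machine facing independent Poisson demands should be refilled when an additive index of its inventories exceeds a critical value. Their exact method for finding this value is exponential in the number of items, and their fast estimates have no approximation guarantee. We study their single-site model, with full refills, a constant lead time and at most one outstanding order, and we allow independent compound Poisson demands. The number of slots $C$ is counted in unary. We prove that finding the optimal action is #P-hard, even with unit demands and one slot per item. We then give a deterministic, fully polynomial approximation scheme for the critical value and the policy. Its operation count is nearly linear in $C$. We also choose the slot allocation and the policy together, within a factor $1+\varepsilon$ of the joint optimum and without extra slots, in time $2^{O(\varepsilon^{-2}\log^4(2/\varepsilon))}$ times a polynomial of fixed degree. With batch demands, this joint problem has no fully polynomial scheme unless P = NP.

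## 1. Introduction

An industrial vending machine (IVM) holds tools and consumables at a customer's plant and reports each withdrawal to the supplier. The supplier must divide the machine's slots among the items and decide when to send a driver. Frequent visits are expensive, while rare visits cause stockouts. One visit serves all items, so the timing decision depends on the whole inventory vector, which may have hundreds of coordinates.

Sindermann, Gel and Erkip (2025), henceforth SGE, determined the form of the optimal policy for a given allocation and unit Poisson demands. Their main result, Theorem 2, says that a visit should be triggered when an explicit index $\hat g$ exceeds the optimal average cost $\alpha^*$. To use this rule one must know $\alpha^*$. SGE obtain it by sorting an exponentially large set of states, which they do for up to six items. For larger instances they use two heuristic estimates. They list batch demand and the optimization of slot allocations as future work.

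We show that the critical value, and the best allocation along with it, can be approximated to any fixed accuracy in polynomial time. We also show what cannot be computed efficiently.

### 1.1. Technical Contributions

All results concern the model of Section 3, in which items have independent compound Poisson demands and $C$ is counted in unary. The guarantees are multiplicative and hold against all nonanticipating policies. They require no bound on the number of items or on ratios of costs and rates.

**1.1.1. Exact Trigger Set Control.** The critical-value rule extends to batch demand (Theorem 1). Already in SGE's model, it is #P-hard to compare $\alpha^*$ with a given number or to find the optimal action in a given state (Theorem 2).

**1.1.2. Online Control with a Guarantee.** With $J$ items, both of SGE's estimates can give policies that cost $\sqrt J/3$ times the optimum (Proposition 1). We compute a critical value whose policy is within a factor $1+\varepsilon$ of optimal (Theorem 3). For unit demands this takes $C/\varepsilon^2$ operations, up to logarithmic factors. By comparison, there are $\prod_j(Q_j+1)$ on-hand inventory states when item $j$ has $Q_j$ slots.

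**1.1.3. Joint Slot Allocation and Replenishment.** We give a deterministic approximation scheme for the joint problem in which the degree of the polynomial does not depend on $\varepsilon$ (Theorem 4). With batch demands, the dependence on $1/\varepsilon$ cannot be made polynomial unless P = NP (Theorem 5).

### 1.2. Organization

Section 2 discusses earlier work, and Section 3 states the model. Section 4 treats a fixed allocation, Section 5 treats the joint problem, and Section 6 concludes. All proofs are in the E-Companion.

## 2. Literature Review

*Literature on replenishment and storage allocation:* The closest work is SGE. Optimal joint replenishment policies generally lack an item-by-item form (Ignall 1969). For models with holding and backlogging costs, Ohno and Ishigaki (2001) use policy iteration, and Ata et al. (2025) develop a numerical method based on a diffusion approximation. Mendelson et al. (1980) allocate a resource to maximize the expected time to the first shortage. They show that allocation in proportion to demand rates is optimal as capacity becomes large. We know of no earlier approximation guarantee or hardness result for SGE's model.

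*Literature on monotone stopping:* Stopping when a nondecreasing cost rate passes the optimal average cost is a classical principle of replacement theory (Bergman 1978, Aven and Bergman 1986). Theorem 1 is an application of that principle, and we include it as the basis for the computational results. We also use the new-better-than-used property of first passage times; see Marshall and Shaked (1983).

*Literature on approximation algorithms:* Li and Shi (2014) approximate the distribution function of a given sum of independent variables. Li and Deshpande (2011) optimize an expected utility by replacing the utility with a short sum of exponentials and tracking logarithms of transforms. We use their idea, together with the Fourier-series inversion formula surveyed by Abate and Whitt (1992). Li and Yuan (2013) instead use Poisson approximation and a separation of heavy and light items. These schemes concern a single random sum. Our objective is a ratio, optimized over stopping times on an unbounded horizon, and Lemma 3 reduces it to a fixed number of transforms.

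Segev and Singla (2021) obtain efficient schemes for stochastic problems through a vector assignment problem of fixed dimension. Lemma 4 plays the same role here. It is deterministic, is singly exponential in the dimension up to a logarithmic factor, and uses vertex rounding in the manner of Frieze and Clarke (1984). The counting reduction in Theorem 2 adapts the one used by Deng and Papadimitriou (1994) for the Shapley value.

## 3. Problem Description

A customer site has $C$ slots and $J\le C$ items. An *allocation* is an integer vector $\boldsymbol Q$ with $Q_j\ge1$ and $\sum_jQ_j\le C$. A request is filled from stock as far as possible. Each unfilled unit of item $j$ is lost and costs $b_j>0$. Triggering a replenishment costs $A>0$.

**Assumption 1.** Requests for item $j$ arrive in a Poisson process of rate $\lambda_j>0$. Their sizes are independent copies of a positive integer variable $B_j$, which takes at most $\beta$ values. The cumulative demand processes $D_1,\dots,D_J$ are independent.

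**Assumption 2.** A replenishment arrives a constant time $\tau\ge0$ after it is triggered and restores the inventory to $\boldsymbol Q$. At most one replenishment is outstanding at a time.

SGE's model is the *unit demand* case $B_j\equiv1$. The machine starts full. A policy $\mu$ may use the whole history and independent randomization, and it may choose never to replenish. Its cost is
$$c(\mu)=\limsup_{T\to\infty}\frac1T\,\mathbb E[\text{cost incurred in }[0,T]].$$

All data are rational, and each batch distribution is given by its list of values and probabilities. The instance size $|\mathcal I|$ is $C$ plus the binary length of the data. A *fully polynomial approximation scheme* (FPTAS) runs in time polynomial in $|\mathcal I|$ and $1/\varepsilon$. We assume $0<\varepsilon\le1$ and, without loss of generality, that $1/\varepsilon$ is an integer.

## 4. Trigger Set Control Policies: Complexity and Approximation

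Fix an allocation $\boldsymbol Q$. We first express the critical value as the root of a scalar function. We then show that the root is hard to locate exactly and give an efficient approximation.

### 4.1. Stopping-Rule Formulation

Within a cycle, the net inventory is $\boldsymbol I(t)=\boldsymbol Q-\boldsymbol D(t)$. Negative coordinates record lost units. Define
$$L_j(x)=b_j\,\mathbb E(D_j(\tau)-x)^+,\qquad g_j(x)=\lambda_j\,\mathbb E[L_j(x-B_j)-L_j(x)],$$
$$G(\boldsymbol i)=A+\sum_jL_j(i_j),\qquad \hat g(\boldsymbol i)=\sum_jg_j(i_j),\qquad X(t)=\hat g(\boldsymbol I(t)).$$
Thus $G(\boldsymbol i)$ is the expected cost of a cycle triggered in state $\boldsymbol i$. For unit demands, $g_j(x)=\lambda_jb_jP(D_j(\tau)\ge x)$, so $\hat g$ is SGE's index. Let $\mu_\alpha$ be the policy that triggers when $\hat g>\alpha$.

Two constants do not depend on the allocation:
$$W=\sum_j\lambda_jb_j\,\mathbb EB_j,\qquad \bar\ell=\tau+\frac{C}{\min_j\lambda_j}.$$
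The first is the cost of never replenishing. The second bounds the mean cycle lengths that we need. For $0\le\alpha\le W$, put
$$\Psi_{\boldsymbol Q}(\alpha)=\alpha\tau-G(\boldsymbol Q)+\int_0^\infty\mathbb E(\alpha-X(t))^+\,dt.\tag{1}$$

**Lemma 1.** *The process $X$ is nondecreasing with values in $[0,W]$, and*
$$\Psi_{\boldsymbol Q}(\alpha)=\max_\sigma\big\{\alpha(\tau+\mathbb E\sigma)-\mathbb EG(\boldsymbol I(\sigma))\big\},\tag{2}$$
*where $\sigma$ ranges over stopping times with finite mean. As a function of $\alpha$, $\Psi_{\boldsymbol Q}$ is convex, nondecreasing and $\bar\ell$-Lipschitz. It is also nondecreasing in $\boldsymbol Q$. Finally, $\Psi_{\boldsymbol Q}(0)\le-A$ and $\Psi_{\boldsymbol Q}(W)=\sum_jb_jQ_j-A$.*

If $A<\sum_jb_jQ_j$, let $\alpha^*=\alpha^*(\boldsymbol Q)$ be the unique root of $\Psi_{\boldsymbol Q}$. Otherwise let $\alpha^*=W$. By Lemma 1, $\alpha^*$ is nonincreasing in $\boldsymbol Q$, and
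$$\alpha^*\ge\min\{W,A/\bar\ell\},\qquad \Psi_{\boldsymbol Q}(\alpha)\ge0\iff\alpha\ge\alpha^*\quad(0\le\alpha<W).\tag{3}$$

### 4.2. Exact Online Control and Its Complexity

The next result extends Theorem 2 and Proposition 2 of SGE to batch demand.

**Theorem 1.** *Every policy costs at least $\alpha^*$, and $c(\mu_\alpha)\le\alpha$ for $\alpha^*\le\alpha\le W$. In particular, $\mu_{\alpha^*}$ is optimal. If $\alpha^*\le\alpha<W$, every trigger set $\mathcal U$ with $\{\hat g>\alpha\}\subseteq\mathcal U\subseteq\{\hat g>\alpha^*\}$ also costs at most $\alpha$.*

Although one number describes the optimal policy, following it exactly is hard.

**Theorem 2.** *Consider unit demands with equal rates, $Q_j=1$ for all $j$, and either $\tau=0$ or $\tau=1$. The following problems are #P-hard under polynomial-time Turing reductions:*

1. *deciding whether $\alpha^*\le y$ for a given rational $y$;*
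2. *deciding whether $\mu_{\alpha^*}$ triggers in a given state.*

### 4.3. Approximate Online Control with a Guarantee

For unit demands and $\Lambda=\sum_j\lambda_j$, SGE estimate $\alpha^*$ by
$$\alpha_G=\min_T\frac{G(\mathbb E\boldsymbol I(T-\tau))}{T},\qquad \alpha_{\hat g}=\min_N\frac{\sum_{n=0}^N\hat g(\mathbb E\boldsymbol I(n/\Lambda))+\Lambda G(\boldsymbol Q)}{N+\tau\Lambda}.$$
Here $\mathbb EI_j(t)=Q_j-\lambda_jt$. At a fractional inventory $x$, we read the summands of $G$ and $\hat g$ as $L_j(x)$ and $\lambda_jb_jP(D_j(\tau)\ge x)$. These estimates work well in SGE's experiments, but they can fail.

**Proposition 1.** *Let $J\ge3$, with unit demands, $A=\lambda_j=Q_j=1$ and $b_j=2$. For all sufficiently small $\tau\ge0$, both $\mu_{\alpha_G}$ and $\mu_{\alpha_{\hat g}}$ cost at least $(\sqrt J/3)\alpha^*$.*

We therefore work with the distribution of $X(t)$ through its Laplace transform, which factors over the items. Set
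$$\delta=\varepsilon/14,\qquad N_0=\lceil4/\delta\rceil\,\lceil\log_2(1/\delta)\rceil,\qquad m=\lceil\ln(2N_0)\rceil,\qquad K=2mN_0.$$
For integers $k$, let $s_k=1+\mathrm ik/m$ and $\omega_k=e^{s_k}/(2\pi m s_k^2)$, where $\mathrm i=\sqrt{-1}$.

**Lemma 2.** *We have $\sum_{|k|\le K}|\omega_k|\le2$, and for every $x\ge0$,*
$$\Big|(1-x)^+-\sum_{|k|\le K}\omega_ke^{-s_kx}\Big|\le\frac1{N_0}.$$

Let $\mathcal D$ be the set of integer powers of two in $[\delta A/(2W),\,\delta\bar\ell]$. Given a trial value $\alpha\in(0,W)$, a time step $\Delta\in\mathcal D$ and an integer $0\le N\le N_0$, define
$$\zeta_j^{n,k}(q)=\mathbb E\exp\big(-s_k\,g_j(q-D_j(n\Delta))/\alpha\big),$$
$$Z(\boldsymbol Q)=\frac{\alpha\tau-G(\boldsymbol Q)}{\alpha\Delta}+\sum_{n=1}^N\sum_{|k|\le K}\omega_k\prod_{j=1}^J\zeta_j^{n,k}(Q_j).\tag{4}$$
The score $Z$ is real because the terms for $k$ and $-k$ are conjugate. The number of products in (4) is bounded in terms of $\varepsilon$ alone. Nevertheless, the score locates $\alpha^*$ to relative accuracy.

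**Lemma 3.** *Let $0<\alpha<W$.*

1. *If $Z(\boldsymbol Q)\ge1$ for some $(\Delta,N)$, then $\alpha^*(\boldsymbol Q)\le\alpha$.*
2. *If $\alpha^*(\boldsymbol Q)\le(1-6\delta)\alpha$, then some $(\Delta,N)$ satisfies*
$$Z(\boldsymbol Q)\ge3,\qquad \frac{G(\boldsymbol Q)}{\alpha\Delta}\le\frac2\delta,\qquad P(X(n\Delta)\le\alpha)>\delta\quad(1\le n\le N).\tag{5}$$

The last two bounds in (5) are needed only in Section 5. The lemma leads to the following search.

**Algorithm 1: Certified Critical Value**

1. Let $\alpha_r=W(1-\delta)^r$. Let $\bar r$ be the first index with $\alpha_{\bar r}<\min\{W,A/\bar\ell\}$. Mark $0$ as accepted and $\bar r$ as rejected.
2. To test an index $0<r<\bar r$, set $\alpha=\alpha_r$ and compute $Z(\boldsymbol Q)$ to within $1/2$ for every $(\Delta,N)$. Accept if some computed score is at least $3/2$, and reject otherwise.
3. Use bisection to find an accepted index $r$ such that $r+1$ is rejected. Return $\hat\alpha=\alpha_r$.

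**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 is a deterministic FPTAS:*
$$\alpha^*\le c(\mu_{\hat\alpha})\le\hat\alpha\le(1+\varepsilon)\alpha^*.$$
*It uses $\tilde O(\beta C/\varepsilon^2)$ arithmetic operations and exponentials, on numbers of polynomial length. The notation $\tilde O$ hides factors polylogarithmic in $1/\varepsilon$ and in $\Gamma=2+W\bar\ell/A$.*

The index $\hat g$ need not be evaluated exactly online. If $(1+\varepsilon)\hat\alpha\ge W$, never replenish. Otherwise, evaluate $\hat g$ to within $\varepsilon\hat\alpha/2$ and trigger when the result exceeds $(1+\varepsilon/2)\hat\alpha$. By Theorem 1, the cost is at most $(1+\varepsilon)\hat\alpha$ in either case.

## 5. Joint Slot Allocation and Replenishment

We now minimize over allocations as well. Let $\mathrm{OPT}=\min_{\boldsymbol Q}\alpha^*(\boldsymbol Q)$. This objective does not separate over items, since an extra slot for one item changes the time at which every item is refilled.

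After taking logarithms of the products in (4), the score depends on $\boldsymbol Q$ only through a sum of $J$ vectors of fixed dimension. Rounding these vectors separately would require precision of order $1/J$, and the degree of the running time would then grow with $1/\varepsilon$. However, (5) bounds the total length of the vectors of a good allocation independently of $J$. The next lemma uses such a bound. Throughout, $\|\cdot\|$ is the maximum norm.

**Lemma 4.** *Suppose that rational vectors $u_j(q)\in\mathbb R^d$ are given for $j\le J$ and $1\le q\le C$, together with rationals $M\ge1\ge\eta>0$. In time $(2dM/\eta)^{O(d)}$ times a polynomial in the input length, one can compute a list of allocations with the following property. For each allocation $\boldsymbol Q$ with $\sum_j\|u_j(Q_j)\|\le M$, some listed $\boldsymbol Q'$ satisfies*
$$\Big\|\sum_ju_j(Q'_j)-\sum_ju_j(Q_j)\Big\|\le\eta.$$

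Applying the test of Algorithm 1 to each listed allocation gives our main result.

**Theorem 4.** *Under Assumptions 1 and 2, a deterministic algorithm finds an allocation $\hat{\boldsymbol Q}$ with $\sum_j\hat Q_j=C$ and a rational $\hat\alpha$ such that, under $\hat{\boldsymbol Q}$,*
$$\mathrm{OPT}\le c(\mu_{\hat\alpha})\le\hat\alpha\le(1+\varepsilon)\,\mathrm{OPT}.$$
*Its running time is $2^{O(\varepsilon^{-2}\log^4(2/\varepsilon))}\,|\mathcal I|^{O(1)}$, with absolute implied constants.*

With batch demands, the superpolynomial dependence on $1/\varepsilon$ is unavoidable.

**Theorem 5.** *Unless P = NP, there is no FPTAS for $\mathrm{OPT}$ under compound Poisson demand. This holds for either $\tau=0$ or $\tau=1$, even when all data are ratios of integers bounded by a polynomial in $J$.*

Theorem 3 can evaluate any proposed allocation. Hence Theorem 5 also excludes an FPTAS that returns only a near-optimal allocation.

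## 6. Conclusions and Future Work

For independent compound Poisson demands, the optimal trigger rule is hard to follow exactly but admits an FPTAS. Choosing the slots as well admits an efficient approximation scheme, but no FPTAS unless P = NP.

The proof of Theorem 5 uses batches, so the existence of an FPTAS for the joint problem with unit demands remains open. Correlated items and limited vehicle capacity are outside our model. We have not tested the algorithms numerically, and the dependence on $\varepsilon$ in Theorem 4 is too large for direct use.

---

# E-Companion: Proofs

## EC.1. Notation

| Symbol | Meaning |
|---|---|
| $G(\boldsymbol i)$ | Expected cost of a cycle triggered in state $\boldsymbol i$ |
| $\hat g(\boldsymbol i)$, $X(t)$ | Trigger index, and its value at age $t$ of a cycle |
| $W$ | Average cost of never replenishing |
| $\bar\ell$ | The bound $\tau+C/\min_j\lambda_j$ |
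| $\sigma_\alpha$, $\alpha<W$ | First time at which $X(t)>\alpha$ |
| $\sigma_W$ | First time at which $I_j(t)\le0$ for all $j$ |
| $\Psi_{\boldsymbol Q}$, $Z$ | The functions in (1) and (4) |

## EC.2. Proofs for Exact Control

**Proof of Lemma 1.** Each $L_j$ is convex and nonincreasing, and is affine with slope $-b_j$ on $x\le0$. Hence $g_j$ is nonnegative and nonincreasing, and equals $\lambda_jb_j\mathbb EB_j$ on $x\le0$. It follows that $X$ is nondecreasing, lies in $[0,W]$, and equals $W$ from time $\sigma_W$ on. Item $j$ is empty after at most $Q_j$ requests, so
$$\tau+\mathbb E\sigma_\alpha\le\tau+\mathbb E\sigma_W\le\tau+\sum_jQ_j/\lambda_j\le\bar\ell.$$

By the definition of $g_j$, the process $G(\boldsymbol I(t))-\int_0^tX(s)\,ds$ is a martingale. Both $G(\boldsymbol I(t))$ and the integral are nondecreasing. Optional stopping at $\sigma\wedge t$ and monotone convergence give
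$$\mathbb EG(\boldsymbol I(\sigma))=G(\boldsymbol Q)+\mathbb E\int_0^\sigma X(t)\,dt.\tag{EC.1}$$
The expression maximized in (2) is therefore $\alpha\tau-G(\boldsymbol Q)+\mathbb E\int_0^\sigma(\alpha-X(t))\,dt$. This is at most (1), with equality at $\sigma_\alpha$ because $X$ is nondecreasing.

Thus $\Psi_{\boldsymbol Q}$ is a maximum of affine functions with slopes in $[0,\bar\ell]$, which gives the stated properties in $\alpha$. Monotonicity in $\boldsymbol Q$ follows from (2), since $G$ is nonincreasing. Also $\Psi_{\boldsymbol Q}(0)=-G(\boldsymbol Q)\le-A$. Finally, Wald's identity gives
$$\mathbb EG(\boldsymbol I(\sigma_W))=A+W(\tau+\mathbb E\sigma_W)-\sum_jb_jQ_j,$$
which yields the value at $W$. ∎

**Proof of Theorem 1.** Fix a policy and a horizon $T$. If infinitely many triggers occur by time $T$ with positive probability, the expected cost is infinite. Otherwise, modify the policy to trigger at $T$ if its current cycle has not yet been triggered. The cycles that start before $T$ then cover $[0,T]$ and end by $T+\tau$.

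Condition on the history at the start of one such cycle. Its trigger time is a bounded stopping time for the subsequent demand. Since $\Psi_{\boldsymbol Q}(\alpha^*)\le0$, (2) shows that its conditional expected cost is at least $\alpha^*$ times its conditional expected length. Summing these nonnegative quantities over cycles gives, for the original policy,
$$\mathbb E[\text{cost in }[0,T]]+A+W\tau\ge\alpha^*T.$$
Hence $c(\mu)\ge\alpha^*$.

The policy $\mu_W$ never triggers and costs $W$. Now let $\alpha^*\le\alpha<W$, and let $\sigma$ be the hitting time of $\mathcal U$. Then $\sigma_{\alpha^*}\le\sigma\le\sigma_\alpha$. By (EC.1) and $\Psi_{\boldsymbol Q}(\alpha^*)=0$,
$$A\le\mathbb EG(\boldsymbol I(\sigma))=\alpha^*(\tau+\mathbb E\sigma_{\alpha^*})+\mathbb E\int_{\sigma_{\alpha^*}}^\sigma X(t)\,dt\le\alpha(\tau+\mathbb E\sigma).$$
The mean cycle length is thus positive and finite. The renewal reward theorem bounds the average cost by $\alpha$. ∎

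Both hardness reductions are built with zero lead time. The following lemma transfers them to positive lead times.

**Lemma EC.1.** *With subscripts denoting the lead time, and for every allocation,*
$$0\le\alpha^*_\tau-\alpha^*_0\le W^2\tau/A,\qquad |\hat g_\tau-\hat g_0|\le W\Lambda\tau.$$

*Proof.* A supplier with zero lead time can copy the delivery times of any policy with lead time $\tau$. So $\alpha^*_0\le\alpha^*_\tau$. If $\alpha_0^*=W$, the two values are equal. Otherwise, use the optimal zero-lead-time trigger rule with lead time $\tau$. The cycle becomes no shorter, and its expected cost, which was at least $A$, grows by at most $W\tau$. Thus $\alpha^*_\tau\le(1+W\tau/A)\alpha^*_0$.

For the second bound, note that $\hat g_\tau(\boldsymbol i)=\mathbb E\hat g_0(\boldsymbol i-\boldsymbol D(\tau))$ and $P(\boldsymbol D(\tau)\ne\boldsymbol 0)\le\Lambda\tau$. ∎

**Proof of Theorem 2.** Given positive integers $a_1,\dots,a_n$ and $a_0\le\sum_{j\ge1}a_j$, it is #P-hard to count the sets $S\subseteq\{1,\dots,n\}$ with $a(S):=\sum_{j\in S}a_j=a_0$ (Simon 1977). It suffices to count those of each size $r\in\{1,\dots,n\}$. Put
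$$U=1+\sum_{j\ge1}a_j,\qquad b_j=U+a_j,\qquad z=rU+a_0.$$
Then $b(S)=z$ exactly when $|S|=r$ and $a(S)=a_0$.

For $y\in\{z-1,z,z+1\}$, form an instance with $J=n+1$ items, $b_J=y$, $\lambda_j=Q_j=1$ and $\tau=0$. The index $\hat g$ is the sum of $b_j$ over the empty items. States in which item $J$ is empty therefore contribute nothing to the integral in (1) at $\alpha=y$. The expected time during which the set of empty items equals $S\subseteq\{1,\dots,n\}$ is
$$\int_0^\infty(1-e^{-t})^{|S|}e^{-(J-|S|)t}\,dt=\frac{|S|!\,(n-|S|)!}{J!}.$$
Hence $\Psi_{\boldsymbol Q}(y)=F(y)-A$, where
$$F(y)=\sum_{S\subseteq\{1,\dots,n\}}\frac{|S|!\,(n-|S|)!}{J!}\,(y-b(S))^+.$$

The number $F(y)$ is a multiple of $1/J!$ in $[0,y]$. Let $A$ be a positive odd multiple of $1/(2\,J!)$, so that $|\Psi_{\boldsymbol Q}(y)|\ge1/(2\,J!)$. Since $W\ge y+1$ and $\bar\ell=J$, Lemma 1 and (3) give
$$\alpha^*<y\iff F(y)>A,\qquad |\alpha^*-y|\ge\frac1{2J\cdot J!}.\tag{EC.2}$$
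The state in which only item $J$ is empty has index $y$. An oracle for either problem therefore decides whether $F(y)>A$, and binary search over $A$ finds $F(y)$. The required count follows from
$$F(z+1)-2F(z)+F(z-1)=\frac{r!\,(n-r)!}{J!}\,\#\{S:b(S)=z\}.$$

For a positive lead time, choose a rational $\tau$ of polynomial length with $(W^2/A+WJ)\tau<1/(2J\cdot J!)$. By Lemma EC.1 and (EC.2), the oracle's answer does not change. Rescaling time makes $\tau=1$. ∎

## EC.3. Proofs for Approximate Control

**Proof of Proposition 1.** Taking $T=1$ gives $\alpha_G\le1+2J\tau$. For $n\le J-1$, the expected inventories $1-n/J$ are positive, so their index is at most $2J\tau$. Taking $N=J-1$ gives $\alpha_{\hat g}\le(J+4J^2\tau)/(J-1)$. Both estimates are therefore below $2$ for small $\tau$.

After the first demand, $\hat g\ge2$. Both policies trigger by then, so they cost at least $1/(\tau+1/J)$. On the other hand, $\mathbb E(D_j(T)-1)^+=T-1+e^{-T}\le T^2/2$. A fixed cycle of length $T=J^{-1/2}\ge\tau$ thus costs at most $1/T+JT=2\sqrt J$. The claim follows when also $\tau\le1/(2J)$. ∎

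**Proof of Lemma 2.** Let $R=2\pi m$ and $f(y)=y^+e^{-y}$. The function $\sum_{n\in\mathbb Z}f(y+nR)$ is continuous and $R$-periodic. Its $k$th Fourier coefficient is $R^{-1}\int_0^\infty ye^{-s_ky}\,dy=1/(Rs_k^2)$. These coefficients are absolutely summable, so the Fourier series converges to the function everywhere. Multiplying by $e^y$ and putting $y=1-x$ gives
$$\sum_{k\in\mathbb Z}\omega_ke^{-s_kx}=\sum_{n\in\mathbb Z}(1-x+nR)^+e^{-nR}.$$
For $x\ge0$, the terms with $n<0$ vanish and the term $n=0$ is $(1-x)^+$. The remaining terms sum to at most
$$\sum_{n\ge1}(1+nR)e^{-nR}\le\sum_{n\ge1}e^{-n\pi m}\le e^{-m}\le\frac1{2N_0}.$$
Next, $|\omega_k|=e/[2\pi m(1+k^2/m^2)]$. Hence
$$\sum_{|k|>K}|\omega_k|\le\frac{em}{\pi K}\le\frac1{2N_0},\qquad \sum_{k\in\mathbb Z}|\omega_k|\le\frac{e(1+\pi m)}{2\pi m}\le2.$$
Since $|e^{-s_kx}|\le1$, both claims follow. ∎

**Proof of Lemma 3.** Let $\phi(t)=\mathbb E(\alpha-X(t))^+$, and define $V$ by
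$$\alpha\Delta V=\alpha\tau-G(\boldsymbol Q)+\Delta\sum_{n=1}^N\phi(n\Delta).$$
By independence, $\prod_j\zeta_j^{n,k}(Q_j)=\mathbb Ee^{-s_kX(n\Delta)/\alpha}$. Lemma 2 then gives $|Z-V|\le N/N_0\le1$.

*Part 1.* The function $\phi$ is nonnegative and nonincreasing, so $\Psi_{\boldsymbol Q}(\alpha)\ge\alpha\Delta V$. If $Z\ge1$, then $V\ge0$, and (3) applies.

*Part 2.* Here $\alpha^*<W$. Put
$$\ell=\tau+\mathbb E\sigma_{\alpha^*},\qquad S(t)=P(\sigma_{\alpha^*}>t)=P(X(t)\le\alpha^*).$$
Since $\alpha^*\ell=\mathbb EG(\boldsymbol I(\sigma_{\alpha^*}))\ge G(\boldsymbol Q)\ge A$, we have $A/W\le\ell\le\bar\ell$. Choose $\Delta\in\mathcal D$ with $\delta\ell/2<\Delta\le\delta\ell$. Then $G(\boldsymbol Q)\le\alpha\ell\le2\alpha\Delta/\delta$.

Because $\hat g$ is nonincreasing, the event $X(s+t)\le\alpha^*$ implies both
$$\hat g(\boldsymbol Q-\boldsymbol D(s))\le\alpha^*\quad\text{and}\quad\hat g\big(\boldsymbol Q-[\boldsymbol D(s+t)-\boldsymbol D(s)]\big)\le\alpha^*.$$
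Demand has stationary independent increments, so
$$S(s+t)\le S(s)S(t).\tag{EC.3}$$
Markov's inequality gives $S(2\ell)\le1/2$. Thus $S(t)\le\delta$ for $t\ge2\ell\lceil\log_2(1/\delta)\rceil$.

Let $N$ be the number of positive integers $n$ with $S(n\Delta)>\delta$. Then $N\le N_0$, and the last bound in (5) holds. Since $S((N+1)\Delta)\le\delta$, (EC.3) also gives
$$\int_{(N+1)\Delta}^\infty S(t)\,dt\le\delta\int_0^\infty S(t)\,dt\le\delta\ell.$$

Now let $\psi(t)=\mathbb E[(\alpha-X(t))\mathbf 1\{X(t)\le\alpha^*\}]$. This function is nonincreasing, and $0\le\psi\le\min\{\phi,\alpha S\}$. Moreover,
$$\alpha\tau-G(\boldsymbol Q)+\int_0^\infty\psi=\Psi_{\boldsymbol Q}(\alpha^*)+(\alpha-\alpha^*)\ell\ge6\delta\alpha\ell,$$
and
$$\Delta\sum_{n=1}^N\phi(n\Delta)\ge\int_\Delta^{(N+1)\Delta}\psi\ge\int_0^\infty\psi-\alpha\Delta-\alpha\delta\ell.$$
Together these give $\alpha\Delta V\ge5\delta\alpha\ell-\alpha\Delta\ge4\alpha\Delta$. Hence $Z\ge3$. ∎

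**Proof of Theorem 3.** The test accepts if some true score is at least $2$, and it accepts only if some true score is at least $1$. By Lemma 3, every accepted index $r$ has $\alpha^*\le\alpha_r$, and every rejected index has $\alpha^*>(1-6\delta)\alpha_r$. By (3) and $\alpha^*\le W$, the same holds for the two indices marked initially. Therefore
$$\alpha^*\le\hat\alpha<\frac{\alpha^*}{(1-\delta)(1-6\delta)}\le\frac{\alpha^*}{1-\varepsilon/2}\le(1+\varepsilon)\alpha^*.$$
Theorem 1 gives $\alpha^*\le c(\mu_{\hat\alpha})\le\hat\alpha$.

For the running time, start from $P(D_j(t)=0)=e^{-\lambda_jt}$ and use Panjer's (1981) recursion
$$x\,P(D_j(t)=x)=\lambda_jt\sum_vv\,P(B_j=v)\,P(D_j(t)=x-v).$$
This gives the probabilities for $x<Q_j$ in $O(\beta Q_j)$ operations. The function $L_j$ is explicit on $x\le0$, and $L_j(x+1)=L_j(x)-b_jP(D_j(\tau)>x)$. So $g_j(0),\dots,g_j(Q_j)$ also take $O(\beta Q_j)$ operations. Since $g_j$ is constant on $x\le0$, each $\zeta_j^{n,k}(Q_j)$ is a sum of $Q_j+1$ terms.

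For one pair $(\alpha,\Delta)$, the scores for all $N$ thus take $O(CN_0(\beta+K))$ operations. There are $O(\log\Gamma)$ values of $\Delta$. Bisection runs over $\bar r=O(\delta^{-1}\log\Gamma)$ indices. This proves the operation count.

Each point probability above is $e^{-\lambda_jt}$ times a rational of polynomial length. The exponents defining $\zeta_j^{n,k}$ have nonpositive real part, and $|\zeta_j^{n,k}|\le1$. Rounding errors are therefore amplified by at most $2^{\mathrm{poly}(|\mathcal I|,1/\varepsilon)}$, and polynomially many bits suffice. ∎

## EC.4. Proofs for Slot Allocation

### EC.4.1. The Approximation Scheme

**Proof of Lemma 4.** Set
$$\theta=\frac{\eta}{4d},\qquad \nu=2\lfloor M/\theta\rfloor+1,\qquad \gamma=\frac{\eta}{4\nu},\qquad \mathcal G=\gamma\mathbb Z^d\cap[-M-1,M+1]^d.$$
Then $|\mathcal G|=(2dM/\eta)^{O(d)}$. Call a pair $(j,q)$ *small* if $\|u_j(q)\|\le\theta$, and *large* otherwise.

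A *block* is an interval of consecutive items with weights $x_{jq}\ge0$ satisfying $\sum_qx_{jq}=1$ for each of its items. It must either use only small pairs or consist of one item with all its weight on one large pair. Its *load* is $\sum x_{jq}u_j(q)$, and its *size* is $\sum qx_{jq}$. A *label* of a block is a point of $\mathcal G$ within distance $\gamma$ of its load. The algorithm has three steps.

1. For each interval and each label, find a block of minimum size, if one exists. This takes one linear program and, for a single item, an enumeration of its large pairs.
2. For each $z\in\mathcal G$, find a minimum-size partition of all items into at most $\nu$ labelled blocks, such that the labels sum to $z$ and their partial sums lie in $\mathcal G$. This is a shortest path problem. Its states record the number of items covered, the number of blocks used and the current label sum. Discard partitions of total size greater than $C$.
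3. Round each remaining partition as follows. Fix the items assigned to large pairs. For the other $J'$ items, minimize total size over fractional assignments to small pairs that preserve their total load, and take an optimal vertex. Give each of these items the smallest $q$ in its support, and list the resulting allocation.

The program in Step 3 has $J'+d$ equality constraints, so a vertex has at most $J'+d$ positive variables. Every item has at least one, so at most $d$ items are fractional. Rounding therefore changes the load by at most $2d\theta=\eta/2$. It does not increase the size, so each listed vector is an allocation. The running time is polynomial in $|\mathcal G|$, $\nu$ and the input length.

Now suppose $\sum_j\|u_j(Q_j)\|\le M$. Then $\boldsymbol Q$ uses at most $\lfloor M/\theta\rfloor$ large pairs. These items and the runs between them form at most $\nu$ blocks. Label each block by a nearest grid point. Every partial label sum has norm at most $M+\nu\gamma\le M+1$, so it lies in $\mathcal G$.

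Let $z$ be the total label. For this $z$, Step 2 finds a partition of size at most $\sum_jQ_j\le C$. Its load and the load of $\boldsymbol Q$ are each within $\nu\gamma=\eta/4$ of $z$. After Step 3 they differ by at most $\eta$. ∎

**Proof of Theorem 4.** Fix $(\alpha,\Delta,N)$, and let $\eta=1/(20N_0)$.

*Construction of the vectors.* Approximate each $\zeta=\zeta_j^{n,k}(q)$ to within $\eta/J$ by a number $\zeta'$ with rational real and imaginary parts and $|\zeta'|\le1$. Put $\tilde\zeta=\zeta'$ if $|\zeta'|\ge\eta$, and $\tilde\zeta=\eta$ otherwise. If any factor of a product is replaced, the product has modulus at most $\eta$ both before and after. So for every allocation and every $(n,k)$,
$$\Big|\prod_j\tilde\zeta_j-\prod_j\zeta_j\Big|\le3\eta.\tag{EC.4}$$
Let $u_j(q)$ have first coordinate $L_j(q)/(\alpha\Delta)$. Its other coordinates are the real and imaginary parts of the principal logarithms $\operatorname{Log}\tilde\zeta_j^{n,k}(q)$, for $n\le N$ and $|k|\le K$. The dimension satisfies
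$$d\le1+2N_0(2K+1)=O(\varepsilon^{-2}\log^3(2/\varepsilon)).$$

*The total length is bounded.* Suppose that $\boldsymbol Q$ satisfies (5). The first coordinates are nonnegative and sum to at most $2/\delta$. Fix $(n,k)$, and put $Y_j=g_j(Q_j-D_j(n\Delta))/\alpha$. For $y\ge0$,
$$|1-e^{-s_ky}|=\Big|s_k\int_0^ye^{-s_kv}\,dv\Big|\le|s_k|(1-e^{-y}).$$
Using $1-v\le-\ln v$ and independence, we obtain
$$\sum_j|1-\zeta_j|\le|s_k|\sum_j(1-\mathbb Ee^{-Y_j})\le-|s_k|\ln\mathbb Ee^{-X(n\Delta)/\alpha}\le(1+2N_0)\big(1+\ln(1/\delta)\big).$$
The last step uses $\mathbb Ee^{-X(n\Delta)/\alpha}\ge\delta/e$, which follows from (5). Replacing $\zeta_j$ by $\zeta'_j$ adds at most $\eta$ to the sum.

If $|1-\zeta'|\le1/2$, then $\tilde\zeta=\zeta'$ and $|\operatorname{Log}\tilde\zeta|\le2|1-\zeta'|$. Otherwise we use $|\operatorname{Log}\tilde\zeta|\le\pi+\ln(1/\eta)$. In both cases,
$$|\operatorname{Log}\tilde\zeta|\le2\big(\pi+\ln(1/\eta)\big)\,|1-\zeta'|.$$
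Summing over items and coordinates gives $\sum_j\|u_j(Q_j)\|\le M-1$, for a computable integer $M=(2/\varepsilon)^{O(1)}$ that depends only on $\varepsilon$.

*The list contains a good allocation.* Approximate the vectors by rational vectors to within $\eta/(4J)$. Apply Lemma 4 with bound $M$ and tolerance $\eta/2$. If $\boldsymbol Q$ satisfies (5), the list contains an allocation $\boldsymbol Q'$ whose exact vector sum is within $\eta$ of that of $\boldsymbol Q$.

The exponential function is $1$-Lipschitz on the half-plane $\operatorname{Re}z\le0$. So the products of the $\tilde\zeta_j$ for the two allocations differ by at most $2\eta$. By (EC.4), the products of the $\zeta_j$ differ by at most $8\eta$. Lemma 2 now gives
$$|Z(\boldsymbol Q')-Z(\boldsymbol Q)|\le\eta+16N\eta<1,$$
so $Z(\boldsymbol Q')\ge2$.

*The search.* Run Algorithm 1 with a modified test. For each $(\Delta,N)$, build the list and compute each listed allocation's score to within $1/2$. Accept if some computed score is at least $3/2$, and record that allocation. For the index $0$, record any allocation.

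By Lemma 3, an allocation recorded at $\alpha$ has critical value at most $\alpha$. If $\mathrm{OPT}\le(1-6\delta)\alpha$, an optimal allocation satisfies (5) for some $(\Delta,N)$, so the test accepts. As in Theorem 3, bisection returns $\hat\alpha\le(1+\varepsilon)\mathrm{OPT}$ and an allocation whose critical value is at most $\hat\alpha$.

Assign any unused slots arbitrarily, which cannot increase the critical value. Theorem 1 then gives the cost bound. Lemma 4 is called polynomially many times, and $(2dM/\eta)^{O(d)}=2^{O(\varepsilon^{-2}\log^4(2/\varepsilon))}$. ∎

### EC.4.2. The Lower Bound

**Proof of Theorem 5.** We reduce from the NP-complete problem of deciding whether a simple graph has a clique of size $\kappa$ (Karp 1972). Number the vertices $1,\dots,J$ and the edges $1,\dots,h$, and assume $2\le\kappa\le J$. Each vertex is an item. Put
$$v=h+\kappa+2,\qquad y=2v-1,\qquad C=2yJ+\kappa,\qquad \tau=0.$$
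Write allocations as $Q_j=2y+x_j$, so that $\sum_jx_j\le\kappa$. We will expand $\Psi_{\boldsymbol Q}(y)$ in a small parameter. The first two terms will force $x$ to select $\kappa$ vertices, and the third will count the edges among them.

*Request types.* A type is a pair (item, batch size). An edge $e$ with endpoints $j<k$ creates the types $(j,v+e)$ and $(k,v-e)$, each of weight $1$. Their sizes lie in $[\kappa+2,\,y-1]$. Each vertex $j$ also creates the type $(j,1)$, of weight $J-\deg j\ge1$. The total weight is $J^2$.

For a finite sequence $\xi$ of types, let $d_j(\xi)$ be its total demand for item $j$, and put
$$f(\xi,x)=\Big(y-\sum_j(d_j(\xi)-x_j)^+\Big)^+.$$
Let $F_r(x)$ be the sum, over sequences of length $r$, of $f(\xi,x)$ times the product of the weights in $\xi$. It is an integer in $[0,yJ^{2r}]$ and is nondecreasing in $x$. We need three facts.

(a) $F_0(x)=y$ if $x\ge0$, and $F_0(x)\le y-1$ otherwise.

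(b) If $x\ge0$ and $\sum_jx_j\le\kappa$, then
$$F_1(x)-F_1(0)=\sum_j\big[(J-\deg j)\min\{x_j,1\}+x_j\deg j\big]\le J\kappa.$$
Equality holds exactly when $x$ is the indicator vector of a set of $\kappa$ vertices.

(c) Let $\gamma_j=F_2(\mathbf 1_{\{j\}})-F_2(0)\in[0,yJ^4]$. For $x\in\{0,1\}^J$,
$$F_2(x)=F_2(0)+\sum_j\gamma_jx_j+2\,\mathrm{edges}(x),$$
where $\mathrm{edges}(x)$ counts the edges with both endpoints in the support of $x$.

Facts (a) and (b) follow directly from the range of the sizes. For (c), consider an ordered pair of types. If both belong to one item, $f$ depends on one binary variable and is affine. If they are $(j,s)$ and $(k,s')$ with $j\ne k$, then $f=(y-s-s'+x_j+x_k)^+$. This is affine when $s+s'\le y$, is zero when $s+s'\ge y+2$, and equals $x_jx_k$ when $s+s'=y+1=2v$. The last case occurs exactly for the two types created by one edge, in either order. Evaluating at $0$ and at the unit vectors identifies the affine part.

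*Rates and stockout costs.* Let $p=1/(16y^2J^7)$. Each edge type arrives at rate $p$. The type $(j,1)$ arrives at rate $p(J-\deg j)-p^2\gamma_j>0$. In addition, every item has *large requests* of size $2y$ at a common rate $\rho$, chosen so that the total arrival rate is $1$. Then $\rho\ge1/(2J)$. Set $b_j=1/\rho$, so that $W\ge2yJ\ge y+1$.

Since $\tau=0$, we have $g_j(i)=\lambda_jb_j\mathbb E(B_j-i^+)^+$. For $i\ge y$ this equals $(2y-i)^+$. For $i<y$, both $g_j(i)$ and $(2y-i)^+$ are at least $y$. Hence
$$(y-X(t))^+=\Big(y-\sum_j(D_j(t)-x_j)^+\Big)^+.$$
After any large request, the inner sum is at least $2y-\kappa\ge y$, so this expression vanishes. The mean time between requests is $1$. Thus (1) becomes
$$\Psi_{\boldsymbol Q}(y)+A=\sum_{r\ge0}\ \sum_{\xi\text{ of length }r}f(\xi,x)\prod_{l=1}^r\operatorname{rate}(\xi_l).$$

The terms $r=0$ and $r=1$ sum to $F_0(x)+pF_1(x)-p^2\sum_j\gamma_jf((j,1),x)$. The corrections $p^2\gamma_j$ lower the total rate of the types from $pJ^2$ by at most $p^2yJ^5$. So the term $r=2$ lies below $p^2F_2(x)$ by at most $2y^2J^7p^3=p^2/8$. The terms $r\ge3$ are nonnegative and sum to at most $y\sum_{r\ge3}(pJ^2)^r\le p^2/8$. Therefore
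$$\big|\Psi_{\boldsymbol Q}(y)+A-F_0(x)-pF_1(x)-p^2H(x)\big|\le p^2/8,\tag{EC.5}$$
where $H(x)=F_2(x)-\sum_j\gamma_jf((j,1),x)$.

We always have $|H(x)|\le y^2J^5$. For binary $x$, $f((j,1),x)=y-1+x_j$, so (c) gives $H(x)=H(0)+2\,\mathrm{edges}(x)$.

*The fixed cost and the gap.* Set
$$A=y+p\,(F_1(0)+J\kappa)+p^2\big(H(0)+\kappa(\kappa-1)-1\big)>0.$$
By (EC.5), $\Psi_{\boldsymbol Q}(y)$ is within $p^2/8$ of
$$[F_0(x)-y]+p\,[F_1(x)-F_1(0)-J\kappa]+p^2\,[H(x)-H(0)-\kappa(\kappa-1)+1].$$
The second term is always at most $pyJ^2\le1/4$. The third term plus the error is always at most $p^2(2y^2J^5+1/8)\le p/2$. There are four cases.

- If $x$ has a negative coordinate, (a) gives $\Psi_{\boldsymbol Q}(y)\le-1/2$.
- If $x\ge0$ but $x$ is not the indicator of a $\kappa$-set, (b) gives $\Psi_{\boldsymbol Q}(y)\le-p/2$.
- If $x$ indicates a $\kappa$-set that is not a clique, then $\Psi_{\boldsymbol Q}(y)\le-7p^2/8$.
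- If $x$ indicates a $\kappa$-clique, then $\Psi_{\boldsymbol Q}(y)\ge7p^2/8$.

If a $\kappa$-clique exists, (3) gives $\mathrm{OPT}\le y$. Otherwise $\Psi_{\boldsymbol Q}(y)\le-p^2/2$ for every allocation. Since $\bar\ell\le2JC$ and $W\ge y+1$, Lemma 1 then gives
$$\mathrm{OPT}\ge y+\frac{p^2}{4JC}.$$

The instance is computable in polynomial time, and its data are ratios of integers bounded by a polynomial in $J$. The relative gap is inverse polynomial in $J$, so an FPTAS would decide the clique problem. By Lemma EC.1, a sufficiently small inverse-polynomial lead time preserves half of the gap. Rescaling time then gives $\tau=1$. ∎
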